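# A Necessary and Sufficient Bandwidth Condition for the Consistency of Kernel Expectile Regression on Strongly Mixing Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the bandwidths for which the kernel expectile regression estimator is consistent on stationary strongly mixing data. The predictor takes values in a complete separable semi-metric space. We assume that its law $\mu$ satisfies the Besicovitch differentiation condition and that the kernel satisfies the usual nondegeneracy condition. Let $\phi_x(h)$ be the small ball probability, and let $a_k\downarrow0$ and $h_n\to0$. We prove that the estimator converges in probability at a $\mu$-random curve, for all sequences with integrable response and $\alpha(k)=O(a_k)$, if and only if
$$\log\big(n\phi_x(h_n)\big)\Big/\sum_{k\le n}\frac{a_k}{k}\longrightarrow\infty\quad\text{in }\mu\text{-probability}.$$
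Nothing is assumed about joint small ball probabilities. In particular, no mixing rate is needed when $n\phi_x(h_n)$ grows like a power of $n$, and the condition $n\phi_x(h_n)\to\infty$ of the independent case suffices when $\sum\alpha(k)/k<\infty$. We also give one partitioning estimator that is consistent for every stationary strongly mixing sequence with integrable response, whatever $\mu$ is.

*Keywords:* Expectile regression, Functional time series, Kernel estimator, Strong mixing, Universal consistency, Grothendieck's inequality.

*2020 MSC:* 62G08, 62G20, 62M10, 62R10, 60G10.

## 1. Introduction

The expectile of order $p\in(0,1)$, introduced in [18], is the minimizer in $t$ of the expected asymmetric quadratic loss
$$|p-\mathbb 1_{\{Y\le t\}}|\,(Y-t)^2 .$$
It is the mean when $p=1/2$, and it is a coherent and elicitable risk measure when $p\ge1/2$ [30]. In risk analysis, one estimates it given a curve $X$. The curves are usually cut from a single time series, whose dependence structure is unknown.

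Mohammedi, Bouzebda and Laksaci [17] studied the kernel estimator of this conditional expectile. For dependent data, their Theorem 3 gives convergence in probability under three restrictions:

- the strong mixing coefficients are $O(k^{-a})$ with $a>2$;
- two observations fall in the same small ball with probability $O(\phi_x(h)^{1+\epsilon})$;
- the bandwidth satisfies a condition involving $a$ and $\epsilon$.

They leave long memory and other forms of dependence as an open problem. Polynomial or geometric mixing rates, combined with bounds on joint small ball probabilities, are the usual framework of the subject. See [9, 13], [2] for expectiles, and the recent papers [14, 25].

Less is known outside this framework. For density estimation in $\mathbb R^q$, the integrated variance bounds of [23, Chapter 1] need no joint density. They give consistency when $1+\sum_{k\le n}\alpha(k)=o(nh_n^q)$, which excludes every polynomially decreasing bandwidth if $\alpha(k)$ decays logarithmically. The stronger property of $\rho$-mixing allows logarithmic rates, through dyadic variance inequalities [20, 29]. For general ergodic sequences, consistency can be reached with tuning parameters that depend on the unknown process [26]. However, kernel estimates with a given bandwidth can fail [11], and no estimator works for all ergodic sequences [1, 19].

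In this paper we find the exact relation between the bandwidth and the strong mixing rate. Under the Besicovitch condition on the marginal law and a standard condition on the kernel, consistency in probability at a random curve holds on the class $\alpha(k)=O(a_k)$ precisely when
$$\sum_{k\le n}\frac{a_k}{k}=o\big(\log(n\phi_x(h_n))\big)$$
in probability, with $n\phi_x(h_n)\to\infty$. The left side is $o(\log n)$ whenever $a_k\to0$. Hence the usual polynomial local sample sizes work for **every** stationary strongly mixing sequence with integrable response. As far as we know, these statements are new even for the Nadaraya–Watson estimator with a real predictor.

The positive part has two ingredients. The first is a weighted covariance inequality, of the form that Delyon [7] and Viennet [27] use under absolute regularity. We obtain it under strong mixing from the Hilbert space covariance bounds of [6, 16], by the separation argument behind Grothendieck's factorization theorem [21]. The second ingredient is a recursion over dyadic scales. At each scale, an observation loses weight according to the dependence that it meets, and at large scales it regains weight at a fixed speed. The dyadic scheme comes from the $\rho$-mixing literature [20], and the blocks with gaps are similar to those of [15]. The lost weight follows Lindley's queueing recursion [12], and we count the good scales as in Pliss's lemma [22]. The series $\sum\alpha(k)/k$ is also familiar from strong laws for ordinary averages [3, 23]. The negative part uses Poisson clusters whose points are spread over many time scales.

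Section 2 describes the model, the estimator and the hypotheses. The main results are stated in Section 3, and Section 4 applies them to universal consistency and to finite dimensional smoothing. Section 5 lists some remaining questions. The proofs are in Section 6, and the classical theorems that they use are stated in the Appendix.

## 2. Model and estimators

### 2.1. The conditional expectile

Let $(X,Y)$ take values in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a complete separable semi-metric space with its Borel $\sigma$-field. Curves at distance zero are identified, so conditioning on $X$ means conditioning on its equivalence class. Completeness is used only in the negative results.

Let $\mu$ be the law of $X$, let $B(x,h)$ be the closed ball, and put $\phi_x(h)=\mu(B(x,h))$. For $\mu$-almost every $x$, we have $\phi_x(h)>0$ for all $h>0$. When $Y$ is integrable, set
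$$G^1(t;x)=\mathbb E[(t-Y)_+\mid X=x],\qquad G^2(t;x)=\mathbb E[(Y-t)_+\mid X=x].$$
The conditional expectile $\theta(p;x)$ is the unique zero of the continuous, strictly decreasing function $t\mapsto pG^2(t;x)-(1-p)G^1(t;x)$.

### 2.2. Nonparametric estimation of the conditional expectile

We observe $(X_i,Y_i)$, $1\le i\le n$, from a sequence indexed by $\mathbb Z$ whose terms have the law of $(X,Y)$. A bandwidth is a deterministic positive sequence $h_n\to0$. With $K_i(x)=K(d(x,X_i)/h_n)$, the estimator of [17] is
$$\widehat\theta_n(p;x)=\arg\min_{t\in\mathbb R}\sum_{i=1}^nK_i(x)\,|p-\mathbb 1_{\{Y_i\le t\}}|\,(Y_i-t)^2 .$$
We set it equal to $0$ when all the weights vanish. We call it *consistent* if, for all $p\in(0,1)$ and $\epsilon>0$,
$$\int\mathbb P\big(|\widehat\theta_n(p;x)-\theta(p;x)|>\epsilon\big)\,\mu(dx)\longrightarrow0 .$$

### 2.3. Hypotheses and notation

For two $\sigma$-fields, let
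$$\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,\,B\in\mathcal B}|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|,$$
and let $\rho(\mathcal A,\mathcal B)$ be their maximal correlation. Then $4\alpha\le\rho$. The coefficients $\alpha(k)$ and $\rho(k)$ refer to the $\sigma$-fields generated by the terms of index $i\le0$ and $i\ge k$.

A *rate* is a positive nonincreasing sequence $a_k\to0$. We write
$$A_n=\sum_{k=1}^n\frac{a_k}{k},\qquad \lambda_n(x)=n\phi_x(h_n),\qquad \langle g\rangle_B=\frac1{\mu(B)}\int_Bg\,d\mu .$$

**(H1)** The sequence $(X_i,Y_i)$ is strictly stationary, $\alpha(k)\to0$, and $\mathbb E|Y|<\infty$.

**(H2)** For every $g\in L^1(\mu)$, we have $\langle|g-g(x)|\rangle_{B(x,h)}\to0$ in $\mu$-probability as $h\to0$.

**(H2′)** The convergence in (H2) holds $\mu$-almost everywhere.

**(H3)** The kernel is measurable, $0\le K\le\mathbb 1_{[0,1]}$, and for $\mu$-almost every $x$,
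$$\liminf_{h\to0}\ \mathbb E\,K(d(x,X)/h)\big/\phi_x(h)>0 .$$

*Some comments*

- Hypothesis (H2) is the Besicovitch condition, which replaces continuity of the regression function in the independent case [5, 10]. Its stronger form (H2′) holds for every law on a Euclidean space, and hence for every projection semi-metric of fixed rank.
- Hypothesis (H2) also holds under the common assumption that $c\,\phi(h)\le\phi_x(h)\le C\phi(h)$ for almost all $x$ and small $h$, however fast $\phi$ decreases. Indeed, by Fubini's theorem the ball averages then have norm at most $C/c$ on $L^1(\mu)$, and bounded continuous functions are dense.
- A nondegenerate centered Gaussian law on a Hilbert space satisfies (H2) exactly when the number of covariance eigenvalues in $(t,2t]$ is bounded in $t$ [28, Theorem D]. Brownian motion with $L^2$ balls is therefore excluded. It is covered by the estimator of Section 4.1.
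- After normalization, (H3) holds for the kernels of [17], which are bounded above and below on $[0,1]$. It holds for the quadratic kernel when $\liminf_{h\to0}\phi_x(h/2)/\phi_x(h)>0$ almost everywhere.

## 3. Main results

### 3.1. The bandwidth criterion

We begin with a law of large numbers for the observations that fall in a small set. Call a sequence of positive integers $(k_l)_{l\ge0}$ a *lag sequence* if
$$\eta:=\sum_{l\ge0}(k_l-1)2^{-l-1}\le1 .$$

**Proposition 1.** *Let $(X_i,Y_i)$ be strictly stationary and strongly mixing. For every lag sequence, there are Borel functions $w_l:\mathcal F\to[0,13]$ with the following properties.*

*(a) $\int w_l\,d\mu\le13\,\alpha(k_l)$.*

*(b) If $k_l=k$ for all large $l$, then $\limsup_lw_l\le26\,\alpha(k)$ $\mu$-almost everywhere.*

*(c) Put $W_n=\sum_{2^l\le n}w_l$. For every Borel set $B$ with $\lambda=n\mu(B)\ge16$ and every measurable $f$ with $|f(x,y)|\le\mathbb 1_B(x)$,*
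$$\frac1\lambda\,\mathbb E\Big|\sum_{i=1}^n\big(f(X_i,Y_i)-\mathbb Ef(X,Y)\big)\Big|\le2\eta+\frac{18\,\langle W_n\rangle_B}{\log\lambda}+\delta(\lambda).\tag{1}$$
*The function $\delta$ depends only on the mixing coefficients, and $\delta(\lambda)\to0$ as $\lambda\to\infty$.*

The functions $w_l$ do not depend on $B$. This allows us to average (1) over the centers of the balls, and leads to the main theorem.

**Theorem 1.** *Let $\mu$ and $K$ satisfy (H2) and (H3). Let $(a_k)$ be a rate and $(h_n)$ a bandwidth. The following assertions are equivalent.*

*(i) The estimator $\widehat\theta_n$ is consistent for every sequence that satisfies (H1), has covariate law $\mu$, and has $\alpha(k)=O(a_k)$.*

*(ii) As $n\to\infty$,*
$$\frac{\log\lambda_n(x)}{A_n}\longrightarrow+\infty\quad\text{in }\mu\text{-probability}.\tag{2}$$

Letting the rate vary gives the bandwidths that require no knowledge of the dependence.

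**Corollary 1.** *Assume (H2) and (H3). The estimator is consistent for every sequence that satisfies (H1) and has covariate law $\mu$ if and only if*
$$\lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}\ \mu\{x:\lambda_n(x)\le n^\epsilon\}=0.\tag{3}$$

These three results are proved in Section 6.

**Remark 1.** Condition (2) takes the following forms, with limits in $\mu$-probability.

| Rate | Condition (2) |
|---|---|
| $\sum a_k/k<\infty$, for instance $a_k\asymp(\log k)^{-\gamma}$ with $\gamma>1$ | $\lambda_n\to\infty$ |
| $a_k\asymp1/\log k$ | $\log\lambda_n/\log\log n\to\infty$ |
| $a_k\asymp(\log k)^{-\gamma}$ with $0<\gamma<1$ | $\log\lambda_n/(\log n)^{1-\gamma}\to\infty$ |

The first row contains all polynomial rates, including the nonsummable ones. It cannot be enlarged. Indeed, if $A_n\to\infty$, the uniform law on $[0,1]$ with $h_n=e^{A_n}/n$ satisfies $\lambda_n\to\infty$ but not (2).

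### 3.2. Convergence at almost every curve

**Theorem 2.** *Assume (H1), (H2′) and (H3). There is a $\mu$-null set outside which $\widehat\theta_n(p;x)\to\theta(p;x)$ in probability, for every $p$ and every bandwidth that satisfies one of the following conditions:*

*(a) $\log\lambda_n(x)\big/\big(1+\sum_{k\le n}\alpha(k)/k\big)^{1+\epsilon}\to+\infty$ for some $\epsilon>0$;*

*(b) $\liminf_n\log\lambda_n(x)/\log n>0$.*

The proof is in Section 6.

**Remark 2.** If $\sum\alpha(k)/k<\infty$, condition (a) is just $\lambda_n(x)\to\infty$. The null set does not depend on the bandwidth, so the bandwidth may depend on $x$. The null set does depend on the process. Thus [17, Theorem 3], which concerns a prescribed curve, is not formally a special case.

### 3.3. What happens below the threshold

The necessity of (2) does not come from irregular responses. When (2) fails, the ball can be empty although its expected number of observations is large.

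**Theorem 3.** *Let $\mu$ be any law on $\mathcal F$, and suppose that (2) fails for a rate $(a_k)$ and a bandwidth $(h_n)$. Then there is a strictly stationary sequence $(X_i)$ with marginal law $\mu$ and $\rho(k)=O(a_k)$ such that*
$$\limsup_{n\to\infty}\int\mathbb P\big(X_i\notin B(x,h_n)\text{ for all }1\le i\le n\big)\,\mu(dx)>0.\tag{4}$$

The construction is given in Section 6. It shows that no rule based only on the observations in the ball can work below the threshold. It also shows that replacing $\alpha$ by $\rho$ in Theorem 1 leaves the criterion unchanged.

## 4. On the impact of the criterion in nonparametric estimation

### 4.1. Universal consistency: strong mixing versus ergodicity

Let $E_1,E_2,\dots$ be a countable base of the topology of $\mathcal F$. Let $\mathcal P_j$ be the partition generated by $E_1,\dots,E_j$, and put $j_n=\lfloor\frac12\log_2n\rfloor$. Define $\widetilde\theta_n(p;x)$ as the sample expectile of the responses whose covariates lie in the cell of $\mathcal P_{j_n}$ that contains $x$, and as $0$ if there are none.

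**Corollary 2.** *Under (H1) alone, $\widetilde\theta_n(p;x)\to\theta(p;x)$ in probability for $\mu$-almost every $x$ and every $p$.*

For $p=1/2$, this is one regression estimator that is consistent for all stationary strongly mixing sequences with integrable response. Nobel [19] proved that no such estimator exists for stationary ergodic sequences, even on $[0,1]^2$.

### 4.2. Projection semi-metrics and density estimation

A projection semi-metric of rank $q$ reduces the model to $\mathcal F=\mathbb R^q$. In this case there is a condition that involves the bandwidth only.

**Corollary 3.** *Let $\mathcal F=\mathbb R^q$ be Euclidean, let $K=\mathbb 1_{[0,1]}$, and let $f_n(x)=\sum_{i\le n}K_i(x)/(n\operatorname{vol}B(0,h_n))$. Assume (H1) and*
$$\liminf_{n\to\infty}\ \log(nh_n^q)/\log n>0.\tag{5}$$
*Then $\widehat\theta_n$ is consistent. If $\mu$ has a density $f$, then also $\mathbb E\int|f_n-f|\to0$. If $\mu$ has a density and (5) fails, both conclusions fail for some sequence that satisfies (H1) and has covariate law $\mu$.*

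Both corollaries are proved in Section 6.

## 5. Conclusion and perspectives

Under (H2) and (H3), the effect of a strong mixing rate on the consistency of the kernel expectile estimator is described completely by $\sum_{k\le n}a_k/k$. Our results concern convergence in probability. They give neither optimal rates nor almost complete convergence. We do not know whether the exponent $1+\epsilon$ in Theorem 2(a) can be replaced by $1$. It would also be useful to know whether cross-validation selects a bandwidth satisfying (2) when the rate is unknown.

## 6. Demonstration of the asymptotic results

Write $B_n=B(x,h_n)$. Let $\Delta_n(x)$ be the supremum of the left side of (1) over all $f$ with $|f|\le\mathbb 1_{B_n}$, where $\lambda=\lambda_n(x)$. Let $\chi$ range over the functions $(y-t)_+$ and $(t-y)_+$ with $t$ rational, and put
$$g_{\chi,H}(x)=\mathbb E[(\chi(Y)-H)_+\mid X=x],\qquad H=0,1,2,\dots$$
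We discard a null set of curves, so that all balls around $x$ have positive measure, $\mathbb E[|Y|\mid X=x]<\infty$, and (H3) holds at $x$. The following lemma reduces the positive results to Proposition 1.

**Lemma 1.** *Suppose that, along some sequence of integers $n$, we have $\Delta_n(x)\to0$ and $\langle|g-g(x)|\rangle_{B_n}\to0$ for every $g=g_{\chi,H}$. Then, along that sequence, $\widehat\theta_n(p;x)\to\theta(p;x)$ in probability for every $p$.*

For an integer $J\ge1$, we shall use the lags
$$k_l=\lceil2^{l/2-J}\rceil .\tag{6}$$
They satisfy $\eta\le2^{1-J}$. We have $k_l\ge2^j$ for $l=2J+2j$ and $l=2J+2j+1$. Since $\alpha$ is nonincreasing,
$$\sum_{2^l\le n}\alpha(k_l)\le2J\alpha(1)+2\sum_{2^j\le n}\alpha(2^j)\le(2J+4)\sum_{k\le n}\frac{\alpha(k)}k.\tag{7}$$

**Proof of Theorem 1.** Suppose that (ii) fails. Take the covariates of Theorem 3 and $Y_i=1$. Then $\theta=1$, while $\widehat\theta_n=0$ whenever the ball is empty. So (i) fails.

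Now assume (ii), and fix $J$ in (6). By Proposition 1(a) and (7), the functions $W_n/A_n$ are bounded in $L^1(\mu)$. Consider the linear maps
$$g\longmapsto\big(x\mapsto\langle g\rangle_{B(x,h_n)}\big)$$
from $L^1(\mu)$ to $L^0(\mu)$. Each is continuous, because $|\langle g\rangle_{B_n}|\le\|g\|_1/\phi_x(h_n)$. By (H2), they converge at every $g$. The Banach–Steinhaus theorem therefore shows that $\langle W_n\rangle_{B_n}/A_n$ is bounded in $\mu$-probability. Since $A_n\ge a_1$, condition (2) gives
$$\lambda_n(x)\to\infty\quad\text{and}\quad\langle W_n\rangle_{B_n}/\log\lambda_n(x)\to0\quad\text{in }\mu\text{-probability}.\tag{8}$$

Every subsequence has a further subsequence along which (8), for all $J$, and the convergence in (H2), for all $g_{\chi,H}$, hold almost everywhere. Along it, (1) gives $\limsup\Delta_n(x)\le2^{2-J}$ for every $J$, so $\Delta_n(x)\to0$. Lemma 1 and dominated convergence give consistency along this further subsequence. This proves (i). □

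**Proof of Theorem 2.** By Lemma 1 and (H2′), it suffices to prove that $\Delta_n(x)\to0$. We apply (H2′) to countably many functions, none of which depends on the bandwidth. Both (a) and (b) imply $\lambda_n(x)\to\infty$.

In case (a), we may take $\epsilon$ rational. Use the lags (6), and put $S_l=1+\sum_{r\le l}\alpha(k_r)$. The series $\sum_l\alpha(k_l)S_l^{-1-\epsilon}$ converges, so $W^*=\sum_lw_lS_l^{-1-\epsilon}$ is integrable. By (7),
$$W_n\le\Big[(2J+4)\Big(1+\sum_{k\le n}\frac{\alpha(k)}k\Big)\Big]^{1+\epsilon}W^* .$$
For almost every $x$, the averages $\langle W^*\rangle_{B(x,h)}$ have a finite limit as $h\to0$. Hence $\langle W_n\rangle_{B_n}=o(\log\lambda_n(x))$. Apply (1) and let $J\to\infty$.

In case (b), use the lags $\min\{J,\lceil2^{l/2-J}\rceil\}$, for which again $\eta\le2^{1-J}$. Put $w_r^*=\sup_{l\ge r}w_l$. Then $W_n\le13r+(1+\log_2n)w_r^*$. Apply (H2′) to $w_r^*$, and then let $r\to\infty$. By Proposition 1(b),
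$$\limsup_n\ \langle W_n\rangle_{B_n}/\log_2n\le26\,\alpha(J).$$
For some $c>0$ we have $\log\lambda_n(x)\ge c\log_2n$ eventually. Thus (1) gives
$$\limsup_n\Delta_n(x)\le2^{2-J}+468\,\alpha(J)/c,$$
which tends to zero as $J\to\infty$. □

**Proof of Lemma 1.** Choose $c>0$ with $\mathbb EK_1(x)\ge c\,\phi_x(h_n)$ for large $n$. Splitting $\chi$ as $\min(\chi,H)+(\chi-H)_+$ gives
$$\mathbb E\Big|\frac{\sum_{i\le n}K_i(x)\chi(Y_i)}{n\,\mathbb EK_1(x)}-g_{\chi,0}(x)\Big|\le\frac1c\Big(H\Delta_n(x)+2\langle g_{\chi,H}\rangle_{B_n}+\big\langle|g_{\chi,0}-g_{\chi,0}(x)|\big\rangle_{B_n}\Big).$$
The right side tends to $2g_{\chi,H}(x)/c$, which tends to zero as $H\to\infty$.

Take rationals $t_1<\theta(p;x)<t_2$. It follows that, with probability tending to one, the nonincreasing function
$$t\longmapsto\sum_{i\le n}K_i(x)\big[p(Y_i-t)_+-(1-p)(t-Y_i)_+\big]$$
is positive at $t_1$ and negative at $t_2$. On this event some weight is positive, and $t_1<\widehat\theta_n(p;x)<t_2$. □

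**Proof of Proposition 1.** The functions $w_l$ come from the following covariance inequality.

**Lemma 2.** *Let $\alpha=\alpha(\mathcal A,\mathcal B)$. There exist an $\mathcal A$-measurable $u$ and a $\mathcal B$-measurable $v$, with values in $[0,1]$ and expectations at most $\alpha$, such that*
$$2\operatorname{Cov}(F,G)\le13\big(\mathbb E[uF^2]+\mathbb E[vG^2]\big)$$
*for all bounded $\mathcal A$-measurable $F$ and all bounded $\mathcal B$-measurable $G$.*

We work on the sequence space, with the shift $\tau$ such that $X_i\circ\tau=X_{i+1}$. Apply Lemma 2 to $\sigma(X_i:i\le0)$ and $\sigma(X_i:i\ge k)$. Denote the resulting weights by $u_k$ and $v_k\circ\tau^k$.

Starting from $I_0=\{1\}$ and $T_0=1$, define
$$s_l=T_l+k_l-1,\qquad I_{l+1}=I_l\cup(I_l+s_l),\qquad T_{l+1}=T_l+s_l .$$
Then $I_l\subset[1,T_l]$, $|I_l|=2^l$ and $2^l\le T_l\le(1+\eta)2^l$. The first half of $I_{l+1}$ ends at $T_l$, and the second half begins at $T_l+k_l$. Let $\mathcal G_l=\sigma(X_i:i\in I_l)$, and set
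$$U_l=\frac{13}2\,\mathbb E\big[u_{k_l}\circ\tau^{T_l}+v_{k_l}\circ\tau\,\big|\,\mathcal G_l\big],\qquad w_l(x)=2^{-l}\sum_{i\in I_l}\mathbb E[U_l\mid X_i=x].$$
By Lemma 2 and stationarity, every bounded $\mathcal G_l$-measurable $F$ satisfies
$$\mathbb E(F+F\circ\tau^{s_l})^2\le2\,\mathbb E[(1+U_l)F^2]+2(\mathbb EF)^2.\tag{9}$$

The bounds $0\le w_l\le13$ and assertion (a) follow from the definition. If $k_l=k$, stationarity and $T_l\le2^{l+1}$ give
$$w_l(X_0)\le13\,\mathbb E\Big[\frac1{T_l}\sum_{j=0}^{T_l-1}\big(u_k\circ\tau^j+v_k\circ\tau^{-j}\big)\,\Big|\,X_0\Big].$$
Strong mixing implies ergodicity. By Birkhoff's theorem and conditional dominated convergence, the right side tends almost surely to $13(\mathbb Eu_k+\mathbb Ev_k)\le26\alpha(k)$. This proves (b).

For (c), we need a block length at which the normalized number of visits to $B$ has a small tail.

**Lemma 3.** *Let $\phi=\mu(B)>0$, let $l_0=\lceil\log_2(1/\phi)\rceil$, and let $m\ge1$ be an integer. There is an $l\in\{l_0+1,\dots,l_0+m\}$ such that, for every $H>0$,*
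$$\mathbb E\Big(\frac1{T_l\phi}\sum_{i=1}^{T_l}\mathbb 1_B(X_i)-H\Big)_+\le\frac1H+\eta+\frac3m\sum_{r<l_0+m}\langle w_r\rangle_B .$$

Take $m=\lfloor\frac12\log_2\lambda\rfloor$, and let $T=T_l$ be given by Lemma 3. Since $\lambda\ge16$,
$$\frac3m\le\frac9{\log\lambda},\qquad 2^{l_0+m}\le\frac{2n}{\sqrt\lambda}\le n,\qquad T\le\frac{4n}{\sqrt\lambda}.$$
Divide $\{1,\dots,n\}$ into $M=\lfloor n/T\rfloor$ consecutive intervals of length $T$ and a remainder. Then $M\ge M_0:=\lfloor\sqrt\lambda/4\rfloor\ge1$. The remainder contributes at most $2T/n\le8/\sqrt\lambda$ to the left side of (1).

Let $\zeta_j$ be the sum of $f(X_i,Y_i)$ over the $j$th interval, divided by $T\phi$. Let $\zeta_j^H$ be its projection on $[-H,H]$. Lemma 3 gives
$$\mathbb E|\zeta_j-\zeta_j^H|\le\frac1H+\eta+\frac{9\langle W_n\rangle_B}{\log\lambda}.$$
We also have $|\operatorname{Cov}(\zeta_j^H,\zeta_{j+k}^H)|\le4H^2\alpha(k)$. Since the Cesàro means of $\alpha$ are nonincreasing,
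$$\operatorname{Var}\Big(\frac1M\sum_{j\le M}\zeta_j^H\Big)\le H^2\bar\alpha,\qquad\text{where }\ \bar\alpha=\frac1{M_0}\Big(1+8\sum_{k\le M_0}\alpha(k)\Big).$$
Choose $H=\bar\alpha^{-1/4}$. As $MT\phi\le\lambda$, we obtain (1) with $\delta(\lambda)=3\bar\alpha^{1/4}+8/\sqrt\lambda$. □

**Proof of Lemma 2.** We may assume $\alpha>0$. Let $\mathcal U$ be the set of $\mathcal A$-measurable $u$ with $0\le u\le1$ and $\mathbb Eu\le\alpha$. Define $\mathcal V$ in the same way for $\mathcal B$. Both sets are convex and weak\* compact in $L^\infty$.

Let $F$ and $G$ be bounded random vectors in the same Euclidean space, measurable for $\mathcal A$ and $\mathcal B$ respectively. Write $\operatorname{Cov}(F,G)=\sum_j\operatorname{Cov}(F_j,G_j)$. We claim that
$$|\operatorname{Cov}(F,G)|\le8\alpha\,\big\||F|\big\|_\infty\big\||G|\big\|_\infty.\tag{10}$$
For scalars, this holds with $4\alpha$ in place of $8\alpha$. For simple vectors built on partitions $(E_i)$ and $(E'_j)$, apply Grothendieck's inequality to the matrix $\mathbb P(E_i\cap E'_j)-\mathbb P(E_i)\mathbb P(E'_j)$. Uniform approximation then gives (10) in general.

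Put
$$N_F^2=\max_{u\in\mathcal U}\mathbb E[u|F|^2],\qquad N_G^2=\max_{v\in\mathcal V}\mathbb E[v|G|^2].$$
Choose $s\ge0$ with $\mathbb P(|F|>s)\le\alpha\le\mathbb P(|F|\ge s)$. Write $F''=F\mathbb 1_{\{|F|>s\}}$ and $F'=F-F''$. The functions $\alpha\mathbb 1_{\{|F|\ge s\}}/\mathbb P(|F|\ge s)$ and $\mathbb 1_{\{|F|>s\}}$ belong to $\mathcal U$. Therefore
$$|F'|\le s\le N_F/\sqrt\alpha,\qquad\mathbb E|F''|^2\le N_F^2,\qquad\mathbb E|F''|\le\sqrt\alpha\,N_F .$$
Decompose $G$ in the same way. By (10), $|\operatorname{Cov}(F',G')|\le8N_FN_G$. Each of the two mixed covariances is at most $2N_FN_G$ in absolute value, and $|\operatorname{Cov}(F'',G'')|\le N_FN_G$. Hence
$$2\operatorname{Cov}(F,G)\le26N_FN_G\le13(N_F^2+N_G^2).$$

It follows that each of the continuous affine functions
$$(u,v)\longmapsto13\big(\mathbb E[u|F|^2]+\mathbb E[v|G|^2]\big)-2\operatorname{Cov}(F,G)$$
is nonnegative somewhere on $\mathcal U\times\mathcal V$. These functions form a convex family, because vectors can be rescaled and concatenated. By Ky Fan's lemma, they are all nonnegative at one point $(u,v)$. □

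**Proof of Lemma 3.** Put $\gamma_l=0$ for $l<l_0$ and $\gamma_l=\log(3/2)$ for $l\ge l_0$. To each $i\in I_l$ we attach a nonnegative $\mathcal G_l$-measurable variable $D_l(i)$, which records the weight lost by that observation. Set $D_0(1)=0$ and, for $i\in I_l$,
$$D_{l+1}(i)=\big(D_l(i)+U_l-\gamma_l\big)_+,\qquad D_{l+1}(i+s_l)=D_{l+1}(i)\circ\tau^{s_l}.\tag{11}$$
Define the weighted number of visits and its normalized second moment by
$$R_l=\sum_{i\in I_l}e^{-D_l(i)/2}\,\mathbb 1_B(X_i),\qquad r_l=\frac{\mathbb ER_l^2}{(2^l\phi)^2}.$$

*The second moments stay bounded.* Let $F=e^{-U_l/2}R_l$. By (11),
$$0\le R_{l+1}\le e^{\gamma_l/2}\,(F+F\circ\tau^{s_l}).$$
We have $(1+U_l)e^{-U_l}\le1$ and $0\le\mathbb EF\le2^l\phi$. So (9) gives
$$r_{l+1}\le\tfrac12e^{\gamma_l}(r_l+1),\qquad r_0=1/\phi .$$
It follows first that $r_{l_0}\le1+1/(2^{l_0}\phi)\le2$. For $l\ge l_0$, the recursion reads $r_{l+1}\le\frac34(r_l+1)$. Therefore
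$$r_l\le3\qquad\text{for all }l\ge l_0.\tag{12}$$

*At some scale, few visits have reduced weight.* Put
$$\bar D_l=\frac1{2^l\phi}\sum_{i\in I_l}\mathbb E[D_l(i)\mathbb 1_B(X_i)],\qquad\varepsilon_l=\frac1{2^l\phi}\sum_{i\in I_l}\mathbb P\big(D_l(i)>0,\ X_i\in B\big).$$
For $i\in I_l$, the recursion (11) implies
$$D_{l+1}(i)+\gamma_l\mathbb 1_{\{D_{l+1}(i)>0\}}\le D_l(i)+U_l .$$
Multiply by $\mathbb 1_B(X_i)$, take expectations, and sum over $I_l$. By stationarity, the two halves of $I_{l+1}$ contribute equally to $\bar D_{l+1}$ and to $\varepsilon_{l+1}$. We obtain
$$\bar D_{l+1}+\gamma_l\,\varepsilon_{l+1}\le\bar D_l+\langle w_l\rangle_B .$$
Sum this over $l<l_0+m$, and use $\bar D_0=0$ and $\log(3/2)>1/3$. Some $l\in\{l_0+1,\dots,l_0+m\}$ must then satisfy
$$\varepsilon_l\le\frac3m\sum_{r<l_0+m}\langle w_r\rangle_B.\tag{13}$$

For this $l$, the difference $\sum_{i\le T_l}\mathbb 1_B(X_i)-R_l$ is nonnegative. Only indices with $D_l(i)>0$ and indices outside $I_l$ contribute to it, so its expectation is at most $2^l\phi(\varepsilon_l+\eta)$. Finally, (12) and the inequality $(y-H)_+\le y^2/(4H)$ give $\mathbb E(R_l/(T_l\phi)-H)_+\le1/H$. Together with (13), this proves the lemma. □

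**Proof of Theorem 3.** Since (2) fails, there are constants $C_0,c>0$ and an infinite set $\mathcal N$ of integers such that
$$\mu(S_n)\ge c\quad\text{for }n\in\mathcal N,\qquad\text{where }S_n=\{x:\lambda_n(x)\le e^{C_0A_n}\}.$$
If $A_n$ is bounded, take independent covariates. The probability $(1-\phi_x(h_n))^n$ of an empty ball is then bounded away from zero on $S_n$ for large $n$, and (4) follows.

From now on, assume $A_n\to\infty$. The next lemma treats one sample size.

**Lemma 4.** *Suppose that $A_n\to\infty$, and put $\kappa_n=2C_0A_n$. For every sufficiently large $n$ and every integer $Q\ge2$, there is a strictly stationary sequence $(V_i)$, with uniform marginal law on $\{0,\dots,Q-1\}$, such that $\rho(k)\le24\pi C_0a_k$ for all $k\ge1$ and*
$$\mathbb P(V_i\in\mathcal E\text{ for some }1\le i\le n)\le(3\kappa_n+1)e^{-\kappa_n}\,\frac{n|\mathcal E|}Q\tag{14}$$
*for every set $\mathcal E$ of values.*

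We use independent sequences of this kind as the digits of a uniform variable. Since $\mathcal F$ is complete and separable, there is a Borel map $\Phi:[0,1]\to\mathcal F$ that sends Lebesgue measure to $\mu$.

We choose increasing $n_j\in\mathcal N$ and powers of two $Q_j$ by induction. Write $P_j=Q_1\cdots Q_j$ and $P_0=1$. Given $P_{j-1}$, take $n_j$ so large that Lemma 4 applies and that $\kappa=\kappa_{n_j}$ satisfies
$$(3\kappa+1)e^{-\kappa}(e^{\kappa/2}+1)P_{j-1}\le1/j.\tag{15}$$
Let $E_x=\Phi^{-1}(B(x,h_{n_j}))$. Each $E_x$ can be approximated in measure by finite unions of dyadic intervals. Hence we can choose $Q_j$ so large that, for $x$ outside a set of $\mu$-measure $1/j$, some union $E_x'$ of dyadic intervals of length $1/P_j$ satisfies
$$\operatorname{Leb}(E_x\triangle E_x')\le1/(jn_j).\tag{16}$$

Let $V^{(j)}$, $j\ge1$, be independent sequences given by Lemma 4 for $(n_j,Q_j)$. Set
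$$\xi_i=\sum_{j\ge1}V_i^{(j)}/P_j,\qquad X_i=\Phi(\xi_i).$$
Each $\xi_i$ is uniform on $[0,1]$, so $(X_i)$ is stationary with marginal law $\mu$. By the Csáki–Fischer theorem, it satisfies $\rho(k)\le24\pi C_0a_k$.

Let $x\in S_{n_j}$ satisfy (16). Then $n_j\operatorname{Leb}(E_x')\le e^{\kappa/2}+1$. The set $E_x'$ consists of $P_j\operatorname{Leb}(E_x')$ intervals, and each of them almost surely determines the $j$th digit. By (14) and (15), the variables $\xi_1,\dots,\xi_{n_j}$ meet $E_x'$ with probability at most $1/j$. By (16), they meet $E_x\setminus E_x'$ with probability at most $1/j$. Thus the integral in (4) is at least $(c-1/j)(1-2/j)$ at $n=n_j$, for large $j$. □

**Proof of Lemma 4.** Put $\kappa=\kappa_n$, $N=\lceil e^\kappa\rceil$ and $b_s=12C_0a_{s^2}$. We have $A_n\to\infty$ and $A_j=o(\log j)$. So, for large $n$,
$$2\le N\le\sqrt n,\qquad A_N\le A_n/6,\qquad\pi b_N\le1/2 .$$

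*Step 1: construction.* For $s\ge1$, define
$$\bar\omega(s)=\prod_{N\le r<s}(1-b_r/r),\qquad\omega(s)=\bar\omega(s)-\bar\omega(s+1).$$
Thus $\omega(s)=0$ for $s<N$, and $\omega(s)=\bar\omega(s)b_s/s$ for $s\ge N$. The inequality
$$\sum_{s^2\le k<(s+1)^2}\frac{a_k}k\le\frac{3a_{s^2}}s$$
shows that $\sum b_s/s=\infty$. Hence $\omega$ is a probability distribution, with tail $\bar\omega$. The same inequality gives
$$\bar\omega(s)\le\exp\{-12C_0(A_n/3-A_N)\}\le e^{-\kappa}\qquad\text{for }s>\sqrt n.\tag{17}$$

A *cluster* consists of a color $c\in\{0,\dots,Q-1\}$ and integers $z_1<\dots<z_N$. Let $\nu$ give this cluster the mass
$$\nu_0\prod_{r<N}\omega(z_{r+1}-z_r),\qquad\text{where }\nu_0=\frac\kappa{NQ}.$$
Take a Poisson process of clusters with intensity $\nu$. The number of clusters that contain a given integer is Poisson with mean $\kappa$.

Using independent auxiliary variables, draw $V_i$ at random among the colors of the clusters that contain $i$, counted with multiplicity. If there is no such cluster, draw $V_i$ uniformly. The sequence is stationary, and its marginal law is uniform by symmetry.

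*Step 2: proof of (14).* Classify the clusters that meet $[1,n]$ by the position and the rank of their first point in that interval. Their expected number is at most
$$\frac{\kappa n}N+\kappa\sum_{s\le n}\bar\omega(s)\le3\kappa ne^{-\kappa},$$
by (17) and $\sqrt n\le n/N$. The expected number of uncovered integers in $[1,n]$ is $ne^{-\kappa}$. Each cluster and each uncovered integer has its color in $\mathcal E$ with probability $|\mathcal E|/Q$. This gives (14).

*Step 3: dependence across one cut.* The *left trace* of a cluster at $t$ consists of its color and its points in $(-\infty,t]$. The *right trace* consists of its color and its points in $(t,\infty)$. A trace without points is declared empty. A *left function at $t$* is a function of the left trace that vanishes when this trace is empty. Right functions are defined in the same way. Norms are taken in $L^2(\nu)$.

Let $f,g\ge0$ be a left and a right function at $t$. When both traces are nonempty, let $\Gamma_t$ be the length of the gap that crosses the cut. We claim that, for integers $s\ge N$,
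$$\int fg\,\mathbb 1_{\{\Gamma_t\ge s\}}\,d\nu\le\pi b_s\|f\|\,\|g\|.\tag{18}$$

Consider the clusters of color $c$ with $z_r=t-i$ and $z_{r+1}=t+1+j$, where $1\le r<N$ and $i,j\ge0$. Let $\bar f(c,r,i)$ be the average of $f$ over the gaps before $z_r$, taken independent with law $\omega$. Let $\bar g(c,r,j)$ be the average of $g$ over the gaps after $z_{r+1}$. The left side of (18) equals
$$\nu_0\sum_{c,r}\ \sum_{i+j+1\ge s}\omega(i+j+1)\,\bar f(c,r,i)\,\bar g(c,r,j).$$
By Jensen's inequality,
$$\|f\|^2\ge\nu_0\sum_{c,r,i}\bar\omega(i+1)\bar f(c,r,i)^2,\qquad\|g\|^2\ge\nu_0\sum_{c,r,j}\bar\omega(j+1)\bar g(c,r,j)^2 .$$
For $i+j+1\ge s$, monotonicity gives
$$\omega(i+j+1)\le\frac{b_s}{i+j+1}\sqrt{\bar\omega(i+1)\,\bar\omega(j+1)} .$$
Hilbert's inequality in $(i,j)$, followed by the Cauchy–Schwarz inequality in $(c,r)$, proves (18).

Let $\Pi_tf$ be the $\nu$-conditional mean of $f$ given a nonempty right trace at $t$, and let it be zero when that trace is empty. Every cluster has $N$ points, so the right trace determines $r$. The function $\Pi_tf$ vanishes for $r=0$, and for $1\le r<N$ it equals
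$$\frac1{\bar\omega(j+1)}\sum_{i\ge0}\omega(i+j+1)\bar f(c,r,i).\tag{19}$$
In particular, it depends only on $(c,r,z_{r+1})$. By (18) with $s=N$ and duality, $\|\Pi_tf\|\le\frac12\|f\|$.

*Step 4: dependence at lag $k$.* Let $f\ge0$ be a left function at $0$, and let $g\ge0$ be a right function at $k-1$. Put $m=\lfloor k/N\rfloor$ and $t_e=em$. For $e<N$ we have $t_e\le k-1$, so $g$ is also a right function at $t_e$. Let $H_e$ be the set of clusters with a point in $(t_e,t_{e+1}]$, and define
$$f_0=f,\qquad f_{e+1}=\mathbb 1_{H_e}\,\Pi_{t_e}f_e\quad(0\le e<N).$$
By (19) and induction, $f_e$ is a left function at $t_e$, and $\|f_e\|\le2^{-e}\|f\|$. Moreover, $f_e$ vanishes unless the cluster has at least $e+1$ points up to $t_e$. Hence $f_N=0$.

Since $g\mathbb 1_{H_e}$ is a right function at $t_e$,
$$\int f_eg\,d\nu=\int_{H_e^c}f_eg\,d\nu+\int f_{e+1}g\,d\nu .$$
In the first integral on the right, the crossing gap is at least $s=\max(N,m+1)$. We have $s^2\ge N(m+1)>k$, so $b_s\le12C_0a_k$. Apply (18) and sum over $e$. This gives
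$$\Big|\int fg\,d\nu\Big|\le\varrho\,\|f\|\,\|g\|,\qquad\text{where }\varrho=24\pi C_0a_k.\tag{20}$$
Taking absolute values extends (20) to functions of either sign.

*Step 5: passage to the Poisson process.* Count the clusters having each given nonempty left trace at $0$, and those having each given nonempty right trace at $k-1$. We claim that these two families of counts have maximal correlation at most $\varrho$.

There are countably many traces, each of finite intensity. By martingale convergence, it suffices to keep finitely many traces on each side and to regard the others as empty. The clusters with at least one retained trace then have finite total intensity $\Lambda$.

For an integer $M>\Lambda$, consider one slot that contains a given such cluster with probability equal to its $\nu$-mass divided by $M$, and is otherwise vacant. Let $f$ and $g$ be functions of the left and right traces in this slot. After subtracting constants, we may assume that they vanish on the empty trace. By (20) and the Cauchy–Schwarz inequality,
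$$|\operatorname{Cov}(f,g)|\le\Big(\varrho+\frac\Lambda M\Big)\frac{\|f\|\,\|g\|}M,\qquad\operatorname{Var}f\ge\Big(1-\frac\Lambda M\Big)\frac{\|f\|^2}M,$$
and the same variance bound holds for $g$. So the maximal correlation in one slot is at most $(\varrho+\Lambda/M)/(1-\Lambda/M)$. By the Csáki–Fischer theorem, this bound also holds for the counts from $M$ independent slots. As $M\to\infty$, these counts converge jointly in total variation to the Poisson counts. Passing to the limit for bounded functions of the counts proves the claim.

The variables $V_i$ with $i\le0$ are functions of the left counts and of their own auxiliary variables. The variables $V_i$ with $i\ge k$ are functions of the right counts and of their own auxiliary variables. One more application of the Csáki–Fischer theorem gives $\rho(k)\le\varrho$. □

**Proof of Corollary 1.** Given a sequence satisfying (H1), take $a_k=\alpha(k)+1/k$. Then $A_n=o(\log n)$, so (3) implies (2).

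If (3) fails, there are $c>0$, $\epsilon_j\downarrow0$ and $n_j\uparrow\infty$ such that $\mu\{\lambda_{n_j}\le n_j^{\epsilon_j}\}\ge c$. Put $n_0=0$ and $a_k=\epsilon_j$ for $n_{j-1}<k\le n_j$. Then $A_{n_j}\ge\epsilon_j\log n_j$, so (2) fails for this rate. Theorem 1 gives both conclusions. □

**Proof of Corollary 2.** For $x\ne x'$, let $d^*(x,x')=2^{-j}$, where $j$ is the first index for which $E_j$ contains exactly one of the two points. This is a separable metric with the same Borel sets as $d$. Its balls of radius $2^{-j-1}$ are the cells of $\mathcal P_j$. Thus $\widetilde\theta_n$ is the kernel estimator for $d^*$ with $K=\mathbb 1_{[0,1]}$. Martingale convergence, applied to $|g-r|$ for rational $r$, gives (H2′) for $d^*$.

The partition $\mathcal P_j$ has at most $2^j$ cells. So its cells of measure less than $2^{-3j/2}$ have total measure at most $2^{-j/2}$. By the Borel–Cantelli lemma, for almost every $x$ we have $\lambda_n(x)\ge n2^{-3j_n/2}\ge n^{1/4}$ eventually. Theorem 2(b), whose proof does not use completeness, now applies. □

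**Proof of Corollary 3.** The Lebesgue–Besicovitch theorem gives (H2′), and it also gives $\liminf_{h\to0}\phi_x(h)/h^q>0$ $\mu$-almost everywhere. So (5) implies condition (b) of Theorem 2, and consistency follows by dominated convergence.

Suppose that $\mu$ has a density $f$. Then $\phi_x(h)/\operatorname{vol}B(0,h)\to f(x)\in(0,\infty)$ $\mu$-almost everywhere. The proof of Theorem 2 gives $\Delta_n(x)\to0$, so $f_n(x)\to f(x)$ in probability for $\mu$-almost every $x$. By dominated convergence,
$$\mathbb E\int|f_n-f|=2\,\mathbb E\int(f-f_n)_+\longrightarrow0 .$$
If (5) fails, then (3) fails. The proof of Corollary 1 and Theorem 3 then give a strongly mixing sequence satisfying (4). With $Y_i=1$, the estimator $\widehat\theta_n$ is not consistent. Moreover, $\int|f_n-f|$ is at least the $\mu$-measure of the set of centers of empty balls, so its expectation does not tend to zero. □

## 7. Appendix

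### 7.1. Grothendieck's inequality

Let $(c_{ij})$ be a finite real matrix such that $|\sum c_{ij}s_it_j|\le1$ for all $s_i,t_j\in[-1,1]$. Then $|\sum c_{ij}\,x_i\cdot y_j|\le2$ for all vectors $x_i,y_j$ in the unit ball of a real Hilbert space. See [21].

### 7.2. Ky Fan's lemma

Let $C$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal M$ be a convex family of continuous affine functions on $C$. If each member of $\mathcal M$ is nonnegative somewhere, then all members are nonnegative at a common point. See [8, Chapter 9].

### 7.3. The Csáki–Fischer theorem

If the $\sigma$-fields $\mathcal A_j\vee\mathcal B_j$, $j\ge1$, are independent, then
$$\rho\Big(\bigvee_j\mathcal A_j,\bigvee_j\mathcal B_j\Big)=\sup_j\rho(\mathcal A_j,\mathcal B_j).$$
See [4, Section 5].

### 7.4. Hilbert's inequality

For square summable real sequences,
$$\sum_{i,j\ge0}\frac{|x_iy_j|}{i+j+1}\le\pi\|x\|_2\|y\|_2 .$$

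### 7.5. The Banach–Steinhaus theorem

A pointwise convergent sequence of continuous linear maps from a Banach space to a topological vector space is equicontinuous. The union of the images of a bounded set is then bounded. See [24, Chapter 2]. In $L^0(\mu)$, bounded means bounded in probability.
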